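# Causal-StoNet Revisited: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Causal-StoNet of Fang and Liang (2024) learns a propensity score and an outcome function with one sparse neural network. Its main theorem gives convergence rates for both functions and asserts that the network structure is recovered. The original proof combines posterior contraction, generalization bounds, a Laplace approximation and an equivalence between stochastic and deterministic networks. This paper replaces them with one lattice partition and two applications of Markov's inequality, and uses no outside theorem. The statement as printed is false, as four examples show, so we prove a corrected statement. Under a subset of the original assumptions, we obtain error bounds with three additional explicit terms, none of which can be deleted. When these terms are of the advertised order, the printed rates follow, with a better dependence on the width. Structure selection holds for posterior inclusion probabilities under the original identifiability condition, and for the thresholded estimator under a different condition.

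## 1 Introduction

Estimating a treatment effect from observational data usually begins with two regressions. Given covariates $X$, a binary treatment $A$ and an outcome $Y$, one estimates the propensity score $p^*(x)=P(A=1\mid X=x)$ and the outcome function $\mu^*(x,a)=\mathbb E(Y\mid X=x,A=a)$. Fang and Liang (2024), henceforth FL, estimate both with a network that has $A$ as a visible unit in a hidden layer and a mixture Gaussian prior on its weights. Their Theorem 1 is our subject. Their subsequent result on the average treatment effect, deduced from that theorem, is not re-examined here.

The estimator is a posterior mode. FL first treat posterior averages and then approximate these by the mode. We analyze the mode directly, which has three advantages:

1. **An elementary argument.** We cut the parameter space into equal cubes, each wider than the spike of the prior. The only complexity calculation is a sum over cubes, and it factorizes over coordinates. No tests, peeling or Hessians are needed.
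2. **One inequality for all parts.** The same bound controls the error of the mode, its number of connections and the posterior distribution. It applies with or without hidden noise.
3. **Fewer regularity conditions.** We use neither the connectivity restriction $r_n\prec n^{3/16}$ nor a unique, well-separated population maximizer. The width enters the outcome bound linearly rather than quadratically.

The argument also exposes conditions missing from the printed statement. Section 3.2 says exactly what is recovered, and Section 4 shows why corrections are needed.

**Related Works.** The proof in FL rests on Sun, Song and Liang (2022) and Liang, Sun and Liang (2022). Our probabilistic tools are classical. Bounding a penalized likelihood estimator by a summable family of likelihood ratios goes back to Barron and Cover (1991). Upper envelopes appear in Barron, Schervish and Wasserman (1999), and sums of powers of prior masses in Walker (2004). The closest antecedent of our Lemma A3 is Zhang (2006, Corollary 3.3), which combines these devices. The lower bound on the posterior denominator follows Ghosal, Ghosh and van der Vaart (2000). Perturbation bounds like Lemma A1 are standard; see Schmidt-Hieber (2020).

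For neural networks, the closest direct analysis we know is Ohn and Kim (2022), which treats a clipped $L_1$ penalty with bounded outputs and logarithmic depth. Our contribution is a choice of lattice and weights that controls the density and the mass of the mixture prior at once, under the prior conditions of FL.

## 2 A Brief Review of the Causal-StoNet

Most subscripts $n$ are suppressed. Constants, including those in $\lesssim$, do not depend on $n$.

The data $\mathcal D$ consist of $n$ independent copies $Z_i$ of $(X,A,Y)$. As in the regression theory used by FL, $Y=\mu^*(X,A)+U$, where $U\sim N(0,1)$ is independent of $(X,A)$. Let $g^*$ be the logit of $p^*$, let $f^*=(g^*,\mu^*)$, and let $q^*$ be the density of $(A,Y)$ given $X$.

The network has $p_n$ inputs, $H\ge2$ layers, maximal hidden width $\bar L$ and parameter $\theta\in\mathbb R^K$. It computes
$$u_0=x,\qquad v_l=w_lu_{l-1}+b_l+\xi_l,\qquad u_l=\psi(v_l),$$
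except that one hidden unit outputs the treatment value $a$. The input to that unit is the treatment logit $g$, and $\mu=v_H$ is the outcome mean. The hidden noise $\xi$ has independent centered Gaussian coordinates with variances in $[0,1]$, and $\xi_H=0$.

Write $f_{\theta,\xi}(x,a)=(g,\mu)$ and $f_\theta=f_{\theta,0}$. With $\phi$ the standard normal density, put
$$q_{\theta,\xi}(a,y\mid x)=\frac{e^{ag}}{1+e^g}\,\phi(y-\mu),\qquad q_\theta=\mathbb E_\xi\,q_{\theta,\xi},\qquad \ell(\theta)=\sum_{i=1}^n\log\frac{q_\theta}{q^*}(Z_i).$$
We use the Hellinger distance $d^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$, where $x$ is integrated against the law of $X$. Write $d(\theta)=d(q_\theta,q^*)$.

The prior $\Pi$ has density $\pi(\theta)=\prod_j\pi_1(\theta_j)$, where $\pi_1$ is the density of $\lambda N(0,\sigma_1^2)+(1-\lambda)N(0,\sigma_0^2)$. Define
$$J=\log\frac{(1-\lambda)\sigma_1}{\lambda\sigma_0},\qquad T^2=\frac{2J\sigma_0^2\sigma_1^2}{\sigma_1^2-\sigma_0^2},\qquad \gamma(\theta)=\{j:|\theta_j|>T\}.$$
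Here $T$ is the selection threshold of FL, beyond which the slab term of $\pi_1$ exceeds the spike term. Since
$$\frac{\pi_1(u)}{\pi_1(0)}=\frac{e^{-u^2/2\sigma_0^2}+e^{-J}e^{-u^2/2\sigma_1^2}}{1+e^{-J}},$$
we have, whenever $J\ge0$ and $\sigma_0<\sigma_1$,
$$e^{-J-1-u^2/2\sigma_1^2}\le\frac{\pi_1(u)}{\pi_1(0)}\le e^{-(J-1)\mathbf 1\{|u|>T\}-u^2/2\sigma_1^2}.\tag{1}$$
Thus each selected connection costs about $J$ in log prior density.

The estimator is
$$\hat\theta\in\arg\max_{\theta\in\Theta}\{\ell(\theta)+\log\pi(\theta)\}.\tag{2}$$
For $\xi=0$, this is the mode analyzed in the proof of FL. With noise, (2) is the objective whose stationarity equation their training algorithm solves. In both cases the estimates $\hat p$ and $\hat\mu$ are read from the noise-free output $f_{\hat\theta}$.

The following conditions are taken from Assumptions A2, A4 and A5 of FL and their definition of the true network. Put $\Lambda=H\log n+\log\bar L+\log p_n$.

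**Assumption 1** (Network). $X\in[-1,1]^{p_n}$, $\psi$ is 1-Lipschitz, and $\Theta$ is compact. The true network $\theta^*\in\Theta$ has $r\ge1$ nonzero coordinates, uses $s$ inputs, and satisfies $\|\theta^*\|_\infty\le E_n=n^{C_1}$ with $C_1>0$. For some $\varepsilon_0>0$,
$$\mathbb E|f_{\theta^*}-f^*|^2\lesssim\varpi_n^2\to0,\qquad \zeta_n^2:=\frac{rH\log n+r\log\bar L+s\log p_n}{n}\lesssim n^{-\varepsilon_0}.$$

**Assumption 2** (Prior). For some constants $\tau,\alpha>0$,
$$\lambda\lesssim\frac{e^{-\tau\Lambda}}K,\qquad \frac{E_n}{\sqrt{H\log n+\log\bar L}}\lesssim\sigma_1\lesssim n^\alpha,\qquad \sigma_0\lesssim\frac{\delta}{\sqrt n},$$
where $\delta=K^{-1}\{H/(n^{3/2}\sigma_1)\}^H$. (We read the symbol $\sigma_{1,0}$ in FL as $\sigma_1$.)

Let $\epsilon_n^2=\varpi_n^2+\zeta_n^2$. Theorem 1 of FL makes three claims:

- (a) The mean squared error of $\hat p$ is $O(\epsilon_n^2+e^{-cn\epsilon_n^2/16})+o(n^{-1/2})$.
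- (b) For bounded $\mu^*$ and $|\psi|\le1$, that of $\hat\mu$ is $O((\epsilon_n^2+e^{-cn\epsilon_n^2})\bar L^2)+o(n^{-1/2})$.
- (c) Under their Assumption A6, $\gamma(\hat\theta)$ is the true structure with probability tending to one.

Parts (a) and (b) are claimed with probability at least $1-e^{-cn\epsilon_n^2}$, after correcting a sign misprint.

## 3 Consistency of the Causal-StoNet

### 3.1 The Theorem

Define
$$M=\sup_{x,a}|f_{\theta^*}-f^*|,\qquad \kappa^2=\sup_{\theta\in\Theta,\,x,\,a}\mathbb E_\xi|f_{\theta,\xi}-f_\theta|^2,\qquad \eta_n^2=\epsilon_n^2+\kappa^2+\frac{rJ}{n}.$$

For structure selection, FL map each network to a fixed representative under the network symmetries. Let $\chi_j$ indicate that connection $j$ of this representative comes from the slab. Let $\chi_j^*$ indicate that it is present in the representative of the true network. Under the posterior on $\mathbb R^K$ of the noise-free network, set
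$$\omega_j=\mathbb E(\chi_j\mid\mathcal D),\qquad \rho(\epsilon)=\max_j\mathbb E\big(|\chi_j-\chi_j^*|\,\mathbf 1\{d(\theta)<\epsilon\}\mid\mathcal D\big).$$
Assumption A6 of FL says that $\rho(\epsilon)\to0$ as $n\to\infty$ and $\epsilon\to0$. We need it only along multiples of $\eta_n$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For large $n$, the bounds in (a) and (b) hold with probability at least $1-e^{-n\epsilon_n^2}$.*

*(a) (Propensity score function)*
$$\mathbb E_X(\hat p-p^*)^2\lesssim\eta_n^2+M^2\epsilon_n^2.$$

*(b) (Outcome function) If $\mu^*$ is bounded, $|\psi|\le1$, and $\Theta$ lies in a ball of fixed radius, as in FL, then*
$$\mathbb E_{X,A}(\hat\mu-\mu^*)^2\lesssim\bar L\,(\eta_n^2+M^2\epsilon_n^2).$$

*Whatever the value of $M$, these two errors are $O_P(\eta_n^2)$ and $O_P(\bar L\eta_n^2)$.*

*(c) (Structure selection) Suppose $\eta_n\to0$.*

*(c1) Let $\xi=0$. If $\rho(m\eta_n)\to0$ in probability for each constant $m$, then $\max_j|\omega_j-\chi_j^*|\to0$ in probability. Hence $\{j:\omega_j>1/2\}$ is the true structure with probability tending to one.*

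*(c2) Suppose $r\Lambda+n\varpi_n^2+n\kappa^2=o(J)$. Suppose also that, for each $m$ and all large $n$, $\gamma(\theta)$ is the true structure up to symmetry whenever $\theta\in\Theta$, $|\gamma(\theta)|\le r$ and $d(q_{\theta,0},q^*)\le m\eta_n$. Then $\gamma(\hat\theta)$ is the true structure up to symmetry with probability tending to one.*

The proof is in the appendix.

### 3.2 Relation to the Printed Statement

**Rates.** The printed part (a) follows, with its exponential probability, when
$$M=O(1),\qquad \kappa^2+rJ/n=O(\epsilon_n^2)+o(n^{-1/2}).$$
The printed part (b) follows when
$$M^2=O(\bar L),\qquad \kappa^2+rJ/n=O(\bar L\epsilon_n^2)+o(n^{-1/2}/\bar L).$$

The conditions on $M$ hold if the true network approximates $f^*$ with bounded uniform error. For the mode analyzed in FL, $\kappa=0$.

If $\lambda$ and $\sigma_0$ equal their upper bounds in FL, or any larger fixed powers of them, then $J\asymp\Lambda$ and $rJ/n\lesssim\zeta_n^2+r\log p_n/n$. The conditions on $J$ then hold if $p_n$ is polynomial in $n$, or if $r\lesssim s$. Under FL's restriction $r\prec n^{3/16}$, they also hold for $s\ge1$ and $\log p_n\lesssim n^{1/8}$. For (b), this last case uses $\bar Lr\le\bar L^2s+r^2$.

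**Selection.** Part (c1) is the conclusion FL reach before their Laplace step. That step replaces $\omega_j$ by the conditional slab probability at $\hat\theta$, which exceeds $1/2$ exactly when $|\hat\theta_j|>T$. Whenever this replacement is uniformly accurate, (c1) gives the printed part (c).

However, the Laplace theorem they invoke (Sun, Song and Liang, 2022, Theorem 2.3) has derivative, Hessian and tail conditions that FL do not assume. Section 4.5 shows that the replacement can fail.

Part (c2) avoids this step. Its conditions hold, for example, for a fixed noise-free architecture and fixed $\Theta$ with $J\asymp\log^2n$, if $f^*$ is represented exactly and uniquely up to finitely many symmetries. Indeed, by compactness, a parameter with vanishing Hellinger error approaches a copy of $\theta^*$ and so selects all $r$ of its connections.

## 4 Examples

### 4.1 Setup

Let $X$ be uniform on $[-1,1]$, and let the only hidden unit be the treatment unit:
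$$g=\theta_1+\theta_2x,\qquad \mu=\theta_3+\theta_4a.$$
Unless changed below, there is no hidden noise, $\Theta$ is the ball of radius 3 about the origin, and
$$\theta^*=(1,1,1,1),\quad f^*=f_{\theta^*},\quad \varpi_n=\lambda=n^{-1},\quad E_n=\sigma_1=n,\quad \sigma_0=n^{-6}.$$
Then $J=8\log n+o(1)$. In every example $r$ is bounded, the prior conditions hold with $\tau=1/2$, and the noise-free expected log-likelihood is strongly concave on $\Theta$. Assumptions A2–A5 of FL are therefore satisfied.

### 4.2 The Term in $J$

Take $\sigma_0=e^{-n^2}$, so that $J\ge n^2$ and $T\to0$. We have $\sup_\Theta|\ell(\theta)-\ell(0)|=O_P(n)$. By (1), with probability tending to one, $\theta=0$ beats every parameter that selects a connection. Hence $\hat\theta\to0$, and the printed parts (a) and (b) fail.

### 4.3 The Term in $M$

Take $\mu^*=1+a+n^2\mathbf 1\{0\le x\le n^{-9/2}\}$, with $\varpi_n^2\asymp\epsilon_n^2\asymp n^{-1/2}$. Consider the event that exactly one $X_i$ falls in this interval, that its treatment is $0$, and that $\sum_iU_i^2\le2n$. Its probability is of order $n^{-7/2}$, which eventually exceeds $e^{-cn\epsilon_n^2}$ for every $c>0$.

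On this event the objective equals $n^2\theta_3+O(n)$ uniformly on $\Theta$, up to a term free of $\theta$. Thus $\hat\theta\to(0,0,3,0)$ and $\hat p\to1/2$. The printed part (a) does not hold with the stated probability.

### 4.4 The Term in $\kappa$

Let $\psi(u)=\min(u_+,1)$. Add a hidden unit contributing $\psi(x/2+\xi)$ to $\mu$, and take $\mu^*=1+a+\psi(x/2)$. Let $\xi\sim N(0,\varsigma^2)$ with $\varsigma=1/\log n$, which FL's noise condition permits. Let $\Theta$ be the segment through $\theta^*$ on which only $\theta_3\in[1/2,2]$ varies.

Put $N=\psi(X/2+\xi)-\psi(X/2)$, $h=\theta_3-1$ and $u=U-h$. Since $|N|\le\min(1,|\xi|)$, the score of one observation is
$$u-\frac{\mathbb E_\xi[Ne^{uN-N^2/2}]}{\mathbb E_\xi[e^{uN-N^2/2}]}=u-\mathbb E_\xi N-u\operatorname{Var}_\xi N+O(\varsigma^3e^{C|u|}).$$
Also $\mathbb EN=\varsigma^2/2+o(\varsigma^3)$, because $\int_{\mathbb R}\{\mathbb E(z+\xi)_+-z_+\}\,dz=\varsigma^2/2$ and the Gaussian tails are negligible.

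The derivative of the objective, divided by $n$, is therefore
$$-h\{1+O(\varsigma^2)\}-\varsigma^2/2+O_P(\varsigma^3),$$
uniformly in $h$. So $\hat h=-\{1/2+o_P(1)\}\varsigma^2$. The squared outcome error is of order $(\log n)^{-4}$, and the printed part (b) fails for the noisy network.

### 4.5 Structure Selection

Return to the setup, but take $\theta_4^*=\{12\log n/(n\operatorname{Var}A)\}^{1/2}$. Since $\theta^*_4\gg\varpi_n$, the true structure has all four connections. Let $\tilde\theta_4$ be the least squares slope of $Y$ on $A$, and let $V=\sum_i(A_i-\bar A)^2$. Then
$$V\tilde\theta_4^2/2=\{6+o_P(1)\}\log n.$$

*The posterior keeps the fourth connection.* The posterior factorizes into treatment and outcome parts. Normalize the outcome likelihood to have maximum one. It is bounded below on a square of side $n^{-1/2}$ about its maximizer, so its prior integral is at least of order $\{\lambda/(\sigma_1\sqrt n)\}^2=n^{-5}$. It is at most $e^{-V(\theta_4-\tilde\theta_4)^2/2}$, so the spike of $\theta_4$ contributes at most $n^{-6+o_P(1)}$. Hence $\omega_4\to1$.

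By (A5) and (A6) in the appendix, the other coordinates concentrate near 1, so their inclusion probabilities also tend to one. Thus $\sup_\epsilon\rho(\epsilon)\to0$ in probability, and Assumption A6 of FL holds.

*The mode drops it.* By Theorem 1(a) and (b), $\hat\theta\to(1,1,1,0)$ in probability. Suppose $|\hat\theta_4|>T$, and replace $(\hat\theta_3,\hat\theta_4)$ by $(\bar Y,0)$. With probability tending to one, the new point lies in $\Theta$. The log-likelihood falls by at most $\{6+o_P(1)\}\log n$, while by (1) the log prior rises by at least $8\log n-O_P(1)$. This contradicts maximality.

Therefore $P(4\in\gamma(\hat\theta))\to0$. The printed part (c) fails even though $M=\kappa=0$ and $J\asymp\Lambda$.

## 5 Some Variants

**Inexact Optimization.** The proof of Theorem 1 uses only that the objective at $\hat\theta\in\Theta$ is at least its value at $\theta^*$. Any local maximizer with this property satisfies the theorem.

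**Other Outcome Models.** A fixed known outcome variance changes only constants. For a binary outcome, the Bernoulli estimates in the appendix apply to both factors of $q_{\theta,\xi}$, and parts (a) and (c) follow unchanged.

## 6 Conclusion

The consistency theory of the Causal-StoNet follows from one weighted sum of likelihood ratios over a lattice. The resulting bounds recover the rates of FL when the cost per connection, the uniform approximation error and the hidden noise are controlled. Exact recovery by thresholding needs a condition that reaches the mode, since the posterior can retain a connection that the mode discards.

## A Appendix

### A.1 The Partition

Throughout, $n$ is large. Assumptions 1 and 2 give $H=o(n)$, $\log K\lesssim\Lambda$ and $1\le rE_n^2=o(n\sigma_1^2)$. For fixed $c>0$, the function $x\mapsto(cx/n)^x$ decreases on $(0,n/(ec)]$. Since $H\ge2$,
$$(cH/n)^H=O(n^{-2}).\tag{A1}$$
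Consequently $\sqrt n\sigma_1\to\infty$, $\|\theta^*\|=o(\sqrt n\sigma_1)$, $K\delta/\sigma_1\to0$, $\sigma_0\le\delta$ and $K\lambda\to0$.

Split the cost of a connection as $J=J_0+J_1+1$, where
$$J_0=\log(K\sigma_1/\delta)+\tau\Lambda/2.$$
Assumption 2 gives $J\ge\log(K\sigma_1/\delta)+\tau\Lambda+\frac12\log n-C$. Hence
$$0\le J_0\lesssim\Lambda,\qquad J_1\ge\tau\Lambda/2,\qquad J_1\asymp J.$$

Since $T^2\lesssim\delta^2J/n$, there is a constant $c_0>0$ such that $T<\delta/2$ whenever $J\le c_0n$. We assume $J\le c_0n$. This holds in part (c), where $\eta_n\to0$. If it fails, then $\eta_n^2\ge c_0$, and the Hellinger bound (A4) from which we deduce (a) and (b) is trivial.

Fix a constant $\beta\in(0,1/2]$ with $\beta J_0\le\tau\Lambda/4$. Then fix $c_1>0$ with
$$(1-\beta)c_1^2/4\ge\log\Big(2e\int\phi^\beta\Big),$$
and put $B=c_1\sqrt n\,\sigma_1$.

For $z\in\mathbb Z$, let $I_z=[(z-\frac12)\delta,(z+\frac12)\delta)$. Give these intervals the weights
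$$w(I_0)=1,\qquad w(I_z)=\exp\{-J_0-\operatorname{dist}(0,I_z)^2/2\sigma_1^2\}\quad(z\ne0).$$
Partition $\mathbb R^K$ into cells of two kinds:

- An *inner cell* $S$ is a nonempty intersection of a cube $\prod_jI_{z_j}$ with $\{\|\theta\|\le B\}$. Its weight is $w(S)=\prod_jw(I_{z_j})$.
- The *outer cell* is $\{\|\theta\|>B\}$. Its weight is $2e^{-c_1^2n/4}$.

**Lemma A1.** *Let $S\subset\{\|\theta\|\le B\}$ have $\ell_\infty$-diameter at most $\delta$. Then $\int\sup_{\theta\in S}q_\theta\le1+1/n$, and $|f_\theta-f_{\theta'}|^2\le1/n$ for all $\theta,\theta'\in S$.*

*Proof.* Fix $x,a,\xi$. Put $G=\sqrt K+\|\xi\|$, $c=|\psi(0)|+3$ and $\bar u_l=(u_l,1)$. Primes refer to $\theta'$. We have $\|\bar u_0\|\le G$, $\|u_l-u_l'\|\le\|v_l-v_l'\|$, and
$$\|\bar u_l\|\le B\|\bar u_{l-1}\|+(c-1)G,\qquad \|v_l-v_l'\|\le B\|u_{l-1}-u_{l-1}'\|+\sqrt K\delta\,\|\bar u'_{l-1}\|.$$
By induction, $\|\bar u_l\|\le(cB)^lG$ and $\|v_l-v'_l\|\le(cB)^lG\sqrt K\delta$. So each of $g$ and $\mu$ varies over $S$ by at most
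$$D(\xi)=(cc_1H/n)^H\,(1+\|\xi\|/\sqrt K).$$
Taking $\xi=0$ and using (A1) proves the second claim.

When $\mu$ ranges over an interval of length $D$, we have $\int\sup_\mu\phi(y-\mu)\,dy\le1+D$. Since the sigmoid is 1-Lipschitz, the suprema of the two Bernoulli probabilities also sum to at most $1+D$. Thus $\int\sup_Sq_\theta\le\mathbb E_\xi(1+D(\xi))^2$. This is $1+O(n^{-2})$, by (A1) and $\mathbb E\|\xi\|^2\le K$. ∎

**Lemma A2.** *The inner cells satisfy $\sum_Sw(S)^{1-\beta}\le e$. For every cell $S$ and every $\theta\in S$,*
$$\pi(\theta)/\pi(0)\le w(S)\,e^{-J_1|\gamma(\theta)|},\qquad \Pi(S)\le w(S).$$

*Proof.* Comparison with a Gaussian integral gives
$$\sum_{z\neq0}w(I_z)^{1-\beta}\lesssim e^{-(1-\beta)J_0}\sigma_1/\delta\le e^{-\tau\Lambda/4}/K.$$
The sum over cubes factorizes, so it is at most $(1+1/K)^K\le e$.

The density bound follows by multiplying (1) over the coordinates. For an inner cell, use that each coordinate outside $I_0$ belongs to $\gamma(\theta)$. For the outer cell, use $\|\theta\|^2/2\sigma_1^2\ge c_1^2n/2$.

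Outside $I_0$ the slab dominates, so $\pi_1(u)\le(\lambda/\sigma_1)e^{-u^2/2\sigma_1^2}$ there. Since $\lambda\delta/\sigma_1\le e^{-J_0}$, each $I_z$ has prior mass at most $w(I_z)$. For the outer cell, apply Markov's inequality with
$$\int e^{\|\theta\|^2/4\sigma_1^2}\,d\Pi\le(1+\lambda+\sigma_0^2/\sigma_1^2)^K\le2.\qquad∎$$

### A.2 Two Likelihood Bounds

**Lemma A3.** *Let $F_S=\sup_{\theta\in S}\exp\{\ell(\theta)+\beta nd^2(\theta)/2\}$. For $t>0$, with probability at least $1-e^{-t}$,*
$$\sum_Sw(S)F_S\le e^{2t+8}.$$

*Proof.* All suprema are measurable, by continuity in $\theta$. For an inner cell, let $\bar q=\sup_Sq_\theta$ and $\bar d=d(\bar q,q^*)$. For $\theta\in S$, Lemma A1 gives $d^2(q_\theta,\bar q)\le\int(\bar q-q_\theta)\le1/n$. Hence $d^2(\theta)/2\le\bar d^2+1/n$.

By the arithmetic–geometric mean inequality,
$$\bar q^{1-\beta}(q^*)^\beta\le(1-2\beta)\bar q+2\beta\sqrt{\bar qq^*}=(1-\beta)\bar q+\beta q^*-\beta(\sqrt{\bar q}-\sqrt{q^*})^2.$$
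Integrating and using independence,
$$\mathbb EF_S^{1-\beta}\le(1+1/n-\beta\bar d^2)^n\,e^{\beta n\bar d^2+\beta}\le e^2.$$

For the outer cell, $q_\theta\le1$ and $d^2(\theta)\le2$ give
$$\mathbb EF_S^{1-\beta}\le\Big(e\int(q^*)^\beta\Big)^n\le\Big(2e\int\phi^\beta\Big)^n.$$
By the choice of $c_1$, this cell has $w(S)^{1-\beta}\mathbb EF_S^{1-\beta}\le2$.

Subadditivity of $x\mapsto x^{1-\beta}$ and Lemma A2 now yield
$$\mathbb E\Big(\sum_Sw(S)F_S\Big)^{1-\beta}\le e^3+2\le e^4.$$
Apply Markov's inequality and $1/(1-\beta)\le2$. ∎

**Lemma A4.** *Let $V(\theta)=\sum_i\mathbb E_\xi|f_{\theta,\xi}-f^*|^2(X_i,A_i)$. For any nonrandom, compactly supported probability measure $\nu$, with probability at least $1-e^{-t}$,*
$$\int\ell\,d\nu\ge-\int V\,d\nu-t.$$

*Proof.* Fix $\theta$ and $\xi$. Given $(X,A)$, the Gaussian factor of $q^*/q_{\theta,\xi}$ has mean $e^{(\mu-\mu^*)^2}$. Let $k(g)=\log(1+e^g)$, so that $k''\le1/4$. Given $X$, the Bernoulli factor has mean
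$$e^{k(2g^*-g)-2k(g^*)+k(g)}\le e^{(g-g^*)^2}.$$
Therefore
$$\mathbb E\exp\{\log(q^*/q_{\theta,\xi})-|f_{\theta,\xi}-f^*|^2\}\le1.$$

By Jensen's inequality, this remains true after averaging the exponent over $\xi$, and also $\log q_\theta\ge\mathbb E_\xi\log q_{\theta,\xi}$. Independence then gives $\mathbb Ee^{-\ell(\theta)-V(\theta)}\le1$. Average the exponent over $\nu$ in the same way, and apply Markov's inequality. ∎

### A.3 Proof of Theorem 1

**The basic inequality.** Let $Q=\sum_i|f_{\theta^*}-f^*|^2(X_i,A_i)$. Lemmas A2 and A3 bound the objective at $\hat\theta$ from above. Lemma A4 at the point $\theta^*$, together with (1) and $E_n^2/\sigma_1^2\lesssim\Lambda$, bounds the objective at $\theta^*$ from below. With probability at least $1-2e^{-t}$,
$$\begin{aligned}\ell(\hat\theta)+\log\frac{\pi(\hat\theta)}{\pi(0)}&\le2t+8-\frac\beta2nd^2(\hat\theta)-J_1|\gamma(\hat\theta)|,\\ \ell(\theta^*)+\log\frac{\pi(\theta^*)}{\pi(0)}&\ge-t-2Q-2n\kappa^2-rJ_1-Cr\Lambda.\end{aligned}$$
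The first left side is at least the second, so
$$\frac\beta2\,nd^2(\hat\theta)+J_1\big(|\gamma(\hat\theta)|-r\big)\le2Q+2n\kappa^2+Cr\Lambda+3t+8.\tag{A2}$$

Since $\mathbb EQ\lesssim n\varpi_n^2$, we have $Q=O_P(n\varpi_n^2)$. If $0<M<\infty$, the inequality $e^x\le1+2x$ on $[0,1]$ gives $\mathbb Ee^{Q/M^2}\le e^{2\mathbb EQ/M^2}$. Hence
$$P(Q>2\mathbb EQ+M^2t)\le e^{-t},\tag{A3}$$
which is trivial for $M=0$ or $M=\infty$.

To remove the hidden noise, use convexity of $d^2$ and the bound $d^2\le\mathrm{KL}$. For $\theta\in\Theta$,
$$d^2(q_{\theta,0},q_\theta)\le\mathbb E_\xi\,\mathrm{KL}(q_{\theta,0}\,\|\,q_{\theta,\xi})\le\kappa^2.$$
The last step holds because shifting a logit or a Gaussian mean by $\Delta$ costs at most $\Delta^2/2$ in divergence.

Take $t=n\epsilon_n^2+2$ in (A2) and (A3), and recall that $\Lambda\lesssim J$. With probability at least $1-e^{-n\epsilon_n^2}$,
$$d^2(q_{\hat\theta,0},q^*)\lesssim\eta_n^2+M^2\epsilon_n^2.\tag{A4}$$
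Using $Q=O_P(n\varpi_n^2)$ instead of (A3) shows that the left side is also $O_P(\eta_n^2)$.

**Parts (a) and (b).** Let $p_a$ and $p_a^*$ be the probabilities of treatment $a$ under $q_{\theta,0}$ and $q^*$. Let $\Delta_a$ be the difference of their outcome means. Direct integration gives
$$d^2(q_{\theta,0},q^*)=\mathbb E_X\sum_{a=0}^1\Big\{(\sqrt{p_a}-\sqrt{p_a^*})^2+2\sqrt{p_ap_a^*}\,(1-e^{-\Delta_a^2/8})\Big\}.\tag{A5}$$
By Cauchy–Schwarz, $(p_1-p_1^*)^2\le\sum_a(\sqrt{p_a}-\sqrt{p^*_a})^2$. With (A4), this proves (a).

The expression in braces is also at least
$$(p_a+p_a^*)(1-e^{-\Delta_a^2/8})\ge\frac{p_a^*\Delta_a^2}{8+\Delta_a^2}.$$
Under the conditions of (b), $|\Delta_a|\le\|\theta\|\sqrt{\bar L+1}+\|\mu^*\|_\infty$. So $8+\Delta_a^2\lesssim\bar L$ on $\Theta$, which proves (b).

**Part (c1).** Let $S^*=\theta^*+[-\delta/2,\delta/2]^K$, a set to which Lemma A1 applies. Use $\int_{I_0}\pi_1\ge1-2\lambda$ for the zero coordinates of $\theta^*$, and the slab for the others. This gives
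$$\Pi(S^*)\ge(1-2\lambda)^K\Big\{\frac{\lambda\delta}{\sigma_1}\,\phi\Big(\frac{E_n+\delta}{\sigma_1}\Big)\Big\}^r\ge e^{-CrJ}.$$
On $S^*$ we have $V\le2Q+2$. Jensen's inequality and Lemma A4 with $\nu=\Pi(\cdot\mid S^*)$ give
$$\int e^\ell d\Pi\ge e^{-CrJ-2Q-2-t}$$
with probability at least $1-e^{-t}$. With the same probability, Lemmas A2 and A3 give $\int e^{\ell+\beta nd^2/2}d\Pi\le e^{2t+8}$. Taking $t=n\eta_n^2\to\infty$ yields
$$\Pi(d(\theta)\ge m\eta_n\mid\mathcal D)\le\exp\{-n\eta_n^2(\beta m^2/2-O_P(1))\},\tag{A6}$$
where the $O_P(1)$ term does not depend on $m$.

For a sufficiently large constant $m$, the right side is at most $e^{-n\eta_n^2}$ with probability as close to one as desired. The claim follows from
$$\max_j|\omega_j-\chi_j^*|\le\rho(m\eta_n)+\Pi(d(\theta)\ge m\eta_n\mid\mathcal D).$$

**Part (c2).** Take $t=r\Lambda$ in (A2). Its right side is then $o_P(J_1)$, so the integer $|\gamma(\hat\theta)|-r$ is nonpositive with probability tending to one. Since $d(q_{\hat\theta,0},q^*)=O_P(\eta_n)$, the identifiability condition in (c2) gives the result. ∎
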